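# PHASE RETRIEVAL OF SPARSE AND PIECEWISE CONSTANT IMAGES FROM ARBITRARY PIXELS OF A PRIME DETECTOR LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which incomplete sets of Fourier magnitudes determine an image. Suppose that the detector lattice has a prime number $p$ of pixels, larger than the size of the image. We prove that two deterministic patterns, one plain and one sinusoidally illuminated, determine up to a global phase every complex image with at most $K$ nonzero entries, or with at most $K$ constant runs. It is enough to observe any $3K-1$ pixels of each pattern, and the two pixel sets need not be related. The frequency shift of the illumination may be any number outside a finite set modulo $p$, and explicit values are given. For a known support of size $K\ge2$ and a suitable non-integer shift, any $2K-2$ pixels of each pattern suffice. The total $4K-4$ is the smallest possible for infinitely many $K$. These results are a phaseless counterpart of Chebotarëv's theorem. For the shift $1/2$ we obtain the bound $3K-1$ for real images, using four patterns on a common pixel set. On rectangular grids, where arbitrary pixel sets and integer shifts can both fail, eighteen patterns with non-integer shifts and $O(K\log N)$ random pixels suffice for $N$-pixel images. The results concern identifiability, and no efficient algorithm is claimed.

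**Key words.** Phase Retrieval; Partial Magnitudes; Structured Illumination; Gradient Sparsity; Chebotarëv's Theorem

**AMS subject classifications.** 94A12, 94A08, 42A38, 15A83

## 1. Introduction.

A far field detector records the modulus of a Fourier transform, and often only a part of it, because pixels may be blocked, dead or left unread. Let $u\in\mathbb C^N$ be an image of size $N=n_1n_2$, indexed lexicographically by $t=t_1+t_2n_1$. Candès *et al.* [4] proposed to make up for the lost phase by recording
$$b_0=|\mathscr Fu|,\qquad b_1=|\mathscr F(u+D^su)|,\qquad b_2=|\mathscr F(u-\mathbf iD^su)|, \tag{1.1}$$
where $\mathscr F$ is a discrete Fourier transform (DFT) and $D^s$ is multiplication by a plane wave. Chang, Lou, Ng and Zeng [6] observed each $b_j$ on a subset $\Omega_j$ only. With a non-integer shift $s$ and a total variation prior, they obtained good reconstructions from a small fraction of the pixels. The uniqueness arguments of both papers pass the phase from one frequency to the next, so they need complete and non-vanishing data. They leave open whether incomplete data determine a piecewise constant image, and which sets $\Omega_j$ may be used.

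When the phases are known, there is a definitive answer for the DFT of prime length: any $2K$ Fourier coefficients determine a $K$-sparse signal [5, 17]. We seek the same kind of answer for (1.1). Fix an odd prime $p>N$, and put
$$(\mathscr Fu)(k)=\frac1{\sqrt p}\sum_{t=0}^{N-1}u(t)e^{-2\pi\mathbf ikt/p},\quad k\in\mathbb Z_p,\qquad (D^su)(t)=e^{2\pi\mathbf ist/p}u(t). \tag{1.2}$$
Pixel $k$ reads the 2-D Fourier transform at the frequency $(k/p,kn_1/p)$ modulo $\mathbb Z^2$. If $n_1=n_2=n$ and $p=n^2+1$, these frequencies form the square lattice spanned by $(1,n)/p$ and $(n,-1)/p$. For $256\times256$ images one can take $p=65537$, which is essentially the usual detector turned by $0.22$ degrees.

Earlier work falls into three groups. First, if the measurement vectors can be chosen freely, then $4K-4$ generic [7] or specially designed [2] magnitudes determine every vector of $\mathbb C^K$, and $4K-2$ generic ones determine every $K$-sparse vector [18]. Second, masked Fourier data have been studied with complete patterns, using deterministic [1, 4] or random [12] masks. Yapar *et al.* [19] allow incomplete patterns, but their masks use a prescribed entry of the signal as a reference, and this entry must be nonzero. Third, the linear theorem for prime length has been applied to autocorrelations or lifted matrices. These have about $K^2$ nonzero entries, which leads to order $K^2$ Fourier magnitudes [15] and order $K^3$ Gabor magnitudes [3]. Real variants, in which only signs are lost, are noted in [8]. To our knowledge, no bound linear in $K$ was known for arbitrary pixel sets and all $K$-sparse objects with a fixed number of masks.

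In this paper we prove such a bound, using only $b_0$ and $b_2$. It requires no genericity, separation, positivity or non-vanishing condition on the image. The pixels may be isolated from each other, and $\Omega_0$ may be disjoint from $\Omega_2$, so the phase cannot be propagated. Instead we use the fact that all the pixels are $p$-adically close to one point.

Section 2 states the main theorems, and Section 3 applies them to a gradient sparsity model with a box constraint. Sections 4 and 5 treat the shift $1/2$ and rectangular grids. Section 6 concludes, and the Appendix contains the $p$-adic proofs.

## 2. Theoretical analysis.

We first recall the linear result, which is a form of Chebotarëv's theorem on the minors of the Fourier matrix.

THEOREM 2.1. [17] *A nonzero vector of $\mathbb C^p$ with at most $K$ nonzero entries has at most $K-1$ vanishing DFT coefficients.*

We write $u\sim v$ if $v=cu$ with $|c|=1$. A *run* of $u$ is a maximal interval of $\{0,\dots,N-1\}$ on which $u$ is constant. A *model space* of dimension $K$ consists either of all vectors supported on a given set of size $K$, or of all vectors that are constant on each part of a given partition into $K$ intervals.

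Put $q=e^{2\pi\mathbf is/p}$. A real shift $s$ is called *admissible* in each of the following cases:

- (a) $s$ is a non-integer rational whose denominator is a power of $p$, for example $s=\frac12+\frac1{2p}$;
- (b) $q$ is transcendental, which holds for all but countably many $s$;
- (c) $s$ is an integer not divisible by $p$.

THEOREM 2.2. *Let $s$ be admissible, and let $\Omega_0,\Omega_2\subset\mathbb Z_p$ be any two sets with at least $m$ elements each. Assume that $u,v\in\mathbb C^N$ satisfy*
$$|\mathscr Fu|=|\mathscr Fv|\ \text{ on }\Omega_0,\qquad |\mathscr F(u-\mathbf iD^su)|=|\mathscr F(v-\mathbf iD^sv)|\ \text{ on }\Omega_2. \tag{2.1}$$
*Then $u\sim v$ in each of the following cases:*

*(i) both have at most $K$ nonzero entries, and $m\ge3K-1$;*

*(ii) both have at most $K$ runs, and $m\ge3K-2$;*

*(iii) both lie in one model space of dimension $K$, and $m\ge2K-1$.*

*In (iii), $m\ge2K-2$ suffices if $K\ge2$ and either $s$ is not an integer or $\Omega_0=\Omega_2$.*

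We outline the argument here and give the complete proof in the Appendix. The matrix $B=uu^*-vv^*$ has rank at most two. If it is nonzero, we rescale it and reduce it to characteristic $p$, where every $p$th root of unity becomes $1$. The first pattern then says that $\Phi(x,y)=\sum B_{ab}x^ay^{-b}$, restricted to the line $x=y$, vanishes to order $m$ at $(1,1)$. The difference of the two patterns gives similar information on a derivative transversal to this line. Since the rank is at most two, these facts force $\Phi$ to vanish to order $m$ in all directions. The support of $B$ does not allow such a high order.

Reduction to characteristic $p$ is the classical route to Theorem 2.1; see [10, 17]. We also use the known observation that an extreme diagonal of a low rank matrix has few nonzero entries; see [9, 13].

For real images, a non-integer shift makes every pixel of $b_2$ count twice.

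THEOREM 2.3. *Let $s$ be admissible and not an integer, and let $u,v\in\mathbb R^N$ satisfy (2.1). Assume that $|\Omega_2|\ge m/2$ and that $\Omega_0$ meets at least $m/2$ of the sets $\{k,-k\}$. Then $v=\pm u$ in each of the cases (i), (ii) and (iii).*

REMARK 2.1. *One pattern is never enough: whatever the mask, two suitably scaled single pixels give the same magnitudes, or else some pixel is invisible. The total $4K-4$ in the last assertion of Theorem 2.2 cannot be lowered by any choice of measurement vectors when $K=2^j+1$ [7]. For every $K$, at least $4K-O(\log K)$ magnitudes are necessary [11]. Hence the total $6K-2$ in (i) is within a factor $3/2+o(1)$ of the best possible design.*

REMARK 2.2. *For fixed $p$, the set of $q$ on the unit circle for which a conclusion of Theorem 2.2 fails is semialgebraic. It contains no transcendental number, so it is finite. Thus the conclusions hold for all but finitely many $s$ modulo $p$.*

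REMARK 2.3. *Since the pixel sets are arbitrary, the theorem also covers outliers. If up to $E$ values of each pattern are wrong, at unknown places, then $2E$ more pixels per pattern restore uniqueness.*

## 3. Proposed model.

Let $\nabla u$ consist of the periodic horizontal and vertical differences of $u$, and let $\|\nabla u\|_0$ count the nonzero ones. Let $\mathcal M(u)$ list the values of $b_0^2$ on $\Omega_0$ and of $b_2^2$ on $\Omega_2$. Given data $g$ with $\|g-\mathcal M(u)\|\le\eta$, we consider the $\ell^0$ counterpart of the box constrained total variation model of [6]:
$$\min_{0\le v\le1}\|\nabla v\|_0\quad\text{s.t.}\quad\|\mathcal M(v)-g\|\le\eta. \tag{3.1}$$

THEOREM 3.1. *Let $s,\Omega_0,\Omega_2$ be as in Theorem 2.3 with $m=3J+1$. There is a constant $C=C(p,N,s,J,\Omega_0,\Omega_2)$ such that, for every $u\in[0,1]^N$ with $\|\nabla u\|_0\le J$, every solution $v$ of (3.1) satisfies*
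$$\|u\|\,\|v-u\|\le C\eta.$$
*If $\eta=0$, then $u$ is the only solution.*

Thus at most $3J+2$ magnitudes in total are needed.

*Proof.* A change of value between $t$ and $t+1$ within a row is a nonzero horizontal difference. At the end of a row, $u(n_1-1,t_2)\ne u(0,t_2+1)$ implies $u(n_1-1,t_2)\ne u(0,t_2)$ or $u(0,t_2)\ne u(0,t_2+1)$. Distinct changes give distinct differences, so $u$ has at most $J+1$ runs. Since $u$ is feasible, a solution $v$ exists and also has at most $J+1$ runs.

Therefore $B=uu^T-vv^T$ lies in one of finitely many closed cones, consisting of the real symmetric matrices that satisfy (A.4) with $e=1$ and $K=\min(J+1,N)$. The proof of Theorem 2.3 shows that the linear map expressing $\mathcal M(u)-\mathcal M(v)$ in terms of $B$ vanishes on these cones only at $0$. By compactness, $\|B\|_F\le C'\|\mathcal M(u)-\mathcal M(v)\|\le2C'\eta$. Finally, $2\|B\|_F^2\ge\|u+v\|^2\|u-v\|^2$, and $\|u+v\|\ge\|u\|$ by non-negativity. If $\eta=0$, then $B=0$, so $v=u$. □

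## 4. The half-integer shift.

The value $s=1/2$ recommended in [6] is not admissible. For real images, complex conjugation nevertheless supplies the transversal derivative.

THEOREM 4.1. *Let $s=1/2$, and let $\Omega\subset\mathbb Z_p$ be any set with $|\Omega|\ge3K-1$. Let $u,v\in\mathbb R^N$ both have at most $K$ nonzero entries, or both have at most $K$ runs. If the three patterns (1.1) and the fourth pattern $|\mathscr FD^su|$ agree on $\Omega$ with those of $v$, then $v=\pm u$.*

The proof is in the Appendix. The fourth pattern removes a local ambiguity, since $U$, $|U+V|$ and $|U-\mathbf iV|$ in general leave two candidates for $V$. For example, when $U=1$, the values $V=1$ and $V=-1-2\mathbf i$ give the same data. The recursion in the proof of [6, Theorem 2.2] does not exclude the second candidate. We show that the 1-D case of that theorem is still true, in a stronger form.

LEMMA 4.2. *Let $0<\tau_0<\dots<\tau_{N-1}$. If $u,v\in\mathbb C^N$ have the same aperiodic autocorrelation, and so do $\tau u$ and $\tau v$, then $u\sim v$.*

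*Proof.* Suppose that $B=uu^*-vv^*\ne0$. Take the largest $d\ge0$ for which some $B_{b+d,b}$ is nonzero. Three nonzero entries on this diagonal would give a nonsingular triangular $3\times3$ submatrix, so there are at most two. They satisfy
$$\sum_bB_{b+d,b}=\sum_b\tau_{b+d}\tau_bB_{b+d,b}=0.$$
This is impossible, because $\tau_{b+d}\tau_b$ increases strictly with $b$. □

PROPOSITION 4.3. *Let $N$ be arbitrary, and use (1.2) with $N$ in place of $p$ and $s=1/2$. Then the complete patterns $b_1,b_2$ determine every $u\in\mathbb R^N$ up to sign.*

*Proof.* Put $\phi=\pi/(2N)$, $c_1(t)=\cos\phi t$ and $c_2(t)=\cos(\phi t-\pi/4)$. Up to a constant, $b_j(k)$ is the modulus of the Fourier transform of the real vector $c_ju$ at $k-\frac14$. This modulus is even, so it is known at the $2N$ distinct points $\pm(k-\frac14)$ modulo $N$. Its square is a trigonometric polynomial of degree at most $N-1$. Hence the autocorrelation of $c_ju$ is known. Since $c_1>0$, we can apply Lemma 4.2 to $c_1u$ with $\tau=c_2/c_1=(1+\tan\phi t)/\sqrt2$. □

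## 5. Rectangular grids.

In this section $\mathscr F$ is the usual $n_1\times n_2$ DFT, and $D^\sigma$ is multiplication by $e^{2\pi\mathbf i(\sigma_1t_1/n_1+\sigma_2t_2/n_2)}$. Two examples show why the choice of lattice matters. Let $n_1=n_2=n$, let $\nu$ divide $n$, and let $H=((n/\nu)\mathbb Z_n)^2$, which has $\nu^2$ elements.

*Arbitrary pixel sets can fail.* For an image supported on $H$, every masked pattern is constant on $\Omega=(\nu\mathbb Z_n)^2$. So $R$ patterns give only $R$ numbers on these $N/\nu^2$ pixels. If $R<\nu^2$, they cannot determine all images in $[0,1]^H$.

*Integer shifts can fail with complete data.* Given integer shifts $s^1,\dots,s^R$ with $2R+1<\nu^2$, choose $c\in\mathbb Z^2$ with $c\not\equiv0,\pm s^1,\dots,\pm s^R\pmod\nu$. Put
$$u_\pm(t)=\tfrac12\mathbf 1_H(t)\big(1\pm\cos(2\pi c\cdot t/n)\big).$$
The two summands have spectra in the classes $0$ and $\pm c$ modulo $\nu$. No pair $\{k,k-s^l\}$ meets both spectra. Hence $u_+$ and $u_-$ have the same pattern $|\mathscr F(\alpha u+\beta D^{s^l}u)|$ for all $\alpha,\beta$ and $l$.

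Non-integer shifts and random pixels remove both obstacles.

THEOREM 5.1. *Let $n_1,n_2$ be arbitrary, $1\le K\le N$, $0<\gamma<1$ and $s=(\frac1{4n_2},\frac14)$. Observe the eighteen patterns*
$$|\mathscr FD^\sigma u|,\qquad|\mathscr FD^\sigma(u-\mathbf iD^su)|,\qquad\sigma\in\{0,\tfrac13,\tfrac23\}^2,$$
*at $m\ge54K\log(5N)+9\log(1/\gamma)$ independent uniformly distributed pixels. With probability at least $1-\gamma$, any two complex images with at most $K$ runs and the same data satisfy $u\sim v$. The same holds for images with at most $K$ nonzero entries.*

*Proof.* The mask $1-\mathbf iD^s$ is a plane wave times $2\cos(\frac{\pi t}{4N}-\frac\pi4)$, and this factor is positive and strictly increasing in $t$. Let $u\not\sim v$. By Lemma 4.2, for one of the masks $1$ and $1-\mathbf iD^s$, the difference of the 2-D power spectra is a nonzero trigonometric polynomial. Its degree in the $j$th variable is less than $n_j$. It is therefore nonzero at no fewer than $(n_1+2)(n_2+2)$ points of the $3n_1\times3n_2$ grid. Each pixel accounts for nine grid points, so the data of $u$ and $v$ agree on at most $8N/9$ pixels.

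There are at most $N^{2K}$ pairs of model spaces of the given type. For each pair, agreement at a pixel means that a real quartic in $4K$ variables vanishes. By [16], $N$ polynomials of degree at most $d$ in $r$ variables have at most $\binom{Nd+r}{r}$ zero patterns. Thus there are at most $N^{2K}(4N+1)^{4K}\le(5N)^{6K}$ agreement sets. The probability that some agreement set of an inequivalent pair contains all the sampled pixels is at most $(5N)^{6K}e^{-m/9}\le\gamma$. □

## 6. Conclusion.

On a prime detector lattice with an admissible shift, two patterns determine a sparse or piecewise constant image from a number of pixels linear in its complexity, wherever these pixels lie. Several questions remain open. We do not know whether $3K$ can be lowered to $2K$, or whether Theorem 4.1 holds without the fourth pattern. The constant in Theorem 3.1 comes from compactness and is not estimated. We also give no guarantee for the total variation relaxation of (3.1).

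## Appendix: Proofs of Theorems 2.2, 2.3 and 4.1.

Put $\zeta=e^{-2\pi\mathbf i/p}$. A non-archimedean absolute value on a subfield of $\mathbb C$ extends to $\mathbb C$: use Gauss norms along a transcendence basis, and then the extension theorem for algebraic extensions [14, Chapter XII]. If $|\cdot|_p$ extends the $p$-adic absolute value of $\mathbb Q$, a primitive $p^j$th root of unity $\xi$ satisfies $|\xi-1|_p=p^{-1/(p^{j-1}(p-1))}$. We fix an extension for which
$$\delta_0:=|\zeta-1|_p\ \le\ \delta:=|q-1|_p<1,\qquad\text{with }\delta_0<\delta\text{ if }s\notin\mathbb Z. \tag{A.1}$$
For shifts of type (a) or (c), every extension has this property. For type (b), choose $\delta\in(\delta_0,1)$, define $|\sum c_j(q-1)^j|_p=\max|c_j|_p\delta^j$ on $\mathbb Q[q]$, and extend. No compatibility with complex conjugation will be needed.

Let $\mathcal O=\{z\in\mathbb C:|z|_p\le1\}$. Its residue field $\Bbbk$ has characteristic $p$, and a tilde denotes reduction to $\Bbbk$. We expand Laurent polynomials in $z$ as power series in $w=z-1$, and those in $x,y$ as power series in $X=x-1$ and $Y=y-1$. The least total degree that occurs is denoted by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. The operators $\theta_x=x\partial_x$ and $\theta_y=y\partial_y$ lower the order by at most one.

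LEMMA A.1. *Let $F\in\mathcal O[z,z^{-1}]$ have at least $m$ zeros, counted with multiplicity, in the disc $|z-1|_p\le\rho<1$. Then for $j<m$, the coefficient of $w^j$ in $F$ has absolute value at most $\rho^{m-j}$.*

*Proof.* Let $z_1,\dots,z_m$ be such zeros and $A=\prod_l(w-(z_l-1))$. Since $A$ is monic over $\mathcal O$, we have $F=AQ$ with $Q\in\mathcal O[z,z^{-1}]\subset\mathcal O[[w]]$. The bound holds for $A$, and the ultrametric inequality transfers it to $AQ$. □

LEMMA A.2. *Let $\Phi(x,y)\ne0$ be a Laurent polynomial over $\Bbbk$ whose exponents of $x$ lie in $\{0,\dots,p-1\}$ and whose coefficient matrix has rank at most two. Let $\kappa\ne\kappa'$ in $\Bbbk$, and put $\Gamma(z)=((\kappa\theta_x+\kappa'\theta_y)\Phi)(z,z)$. If $\operatorname{ord}\Phi(z,z)\ge m$ and $\operatorname{ord}\Gamma\ge m-1$, then $\operatorname{ord}\Phi\ge m$.*

*Proof.* Write $\Phi=\sum c_{ij}X^iY^j$ and $r=\operatorname{ord}\Phi$. Since $\Phi$ is a sum of two products $f(x)g(y)$, the matrix $(c_{ij})$ has rank at most two. If $c_{i,r-i}\ne0$ for three indices $i_1<i_2<i_3$, then $(c_{i_l,r-i_{l'}})_{l,l'}$ would be triangular and nonsingular. So one or two of the $c_{i,r-i}$ are nonzero. Their indices $i$ are less than $p$.

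The coefficient of $w^r$ in $\Phi(z,z)$ and the coefficient of $w^{r-1}$ in $\Gamma$ are, respectively,
$$\sum_ic_{i,r-i}\qquad\text{and}\qquad\sum_i\big(\kappa i+\kappa'(r-i)\big)c_{i,r-i}. \tag{A.2}$$
Suppose that $r<m$. Then both sums vanish, the second one trivially if $r=0$. As $\kappa\ne\kappa'$, we get $\sum c_{i,r-i}=\sum i\,c_{i,r-i}=0$. This is impossible for one or two nonzero terms whose indices are distinct modulo $p$. □

LEMMA A.3. *Let $W\subset\{0,\dots,p-1\}$, and let $T_1,T_1',T_2,T_2'\subset W$ have at most $M$ elements each. Let $C\ne0$ be a matrix over $\Bbbk$ supported in $(T_1\times T_1')\cup(T_2\times T_2')$. For either fixed sign, $\Psi=\sum C_{ab}x^ay^{\pm b}$ satisfies*
$$\operatorname{ord}\Psi\le M+|W|-2.$$
*If $|W|=M$ and equality holds, the lowest homogeneous part of $\Psi$ is a multiple of $X^{M-1}Y^{M-1}$.*

*Proof.* Let $r=\operatorname{ord}\Psi$. For polynomials $f,g$ over $\Bbbk$, applying $f(\theta_x)g(\pm\theta_y)$ and evaluating at $(1,1)$ gives
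$$\sum C_{ab}f(a)g(b)=0\qquad\text{whenever }\deg f+\deg g<r. \tag{A.3}$$
Some nonzero row or column of $C$ has at most $M$ nonzero entries. Indeed, a nonzero row with index outside $T_1$ is supported in $T_2'$, and if there is no such row, all columns are supported in $T_1$.

Say it is the row $a_0$, with $C_{a_0b_0}\ne0$; a column is treated in the same way. Let $f=\prod_{a\in W\setminus\{a_0\}}(\lambda-a)$, and let $g=\prod(\lambda-b)$, where $b\ne b_0$ runs over the support of that row. The sum in (A.3) is then $C_{a_0b_0}f(a_0)g(b_0)\ne0$. Hence $r\le(|W|-1)+(M-1)$.

Now let $|W|=M$ and $r=2M-2$. The coefficient of $X^iY^j$ is $\sum C_{ab}\binom ai\binom{\pm b}j$. On $W$, the function $\binom ai$ agrees with a polynomial over $\Bbbk$ of degree at most $\min(i,M-1)$. For $i<M$ this holds because $i!$ is invertible, and for $i\ge M$ it holds by interpolation. The same applies to $\binom{\pm b}j$. By (A.3), a coefficient with $i+j=2M-2$ vanishes unless $i=j=M-1$. □

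We treat both kinds of model space together, and may assume $K\le N$. Put $e=0$ for supports and $e=1$ for runs. Let $L$ be the integer matrix of size $(N+e)\times N$ that represents multiplication of $P_u(z)=\sum u(t)z^t$ by $(1-z)^e$. A model space of dimension $K$ has the form $\{u:\operatorname{supp}Lu\subset T\}$, where $T\subset\{0,\dots,p-1\}$ and $|T|=K+e$. If $e=1$, then $T$ contains $0$ and $N$. Hence $|T\cup T'|\le2K$ for any two such sets with the same $e$.

Consider the complex $N\times N$ matrices $B$ with
$$\operatorname{rank}B\le2,\qquad\operatorname{supp}(LBL^T)\subset(T\times T)\cup(T'\times T'). \tag{A.4}$$
For such a matrix define
$$F_0(z)=\sum B_{ab}z^{a-b},\qquad F_2(z)=\sum\mu_{ab}B_{ab}z^{a-b},\qquad\mu_{ab}=\tfrac12(1-\mathbf iq^a)(1+\mathbf iq^{-b}).$$

PROPOSITION A.4. *Let $s$ be admissible and let $B\ne0$ satisfy (A.4). Suppose that $F_0$ and $F_2$ each have at least $m$ zeros, with multiplicity, in $|z-1|_p\le\delta$. Then $m\le3K-2-e$. If $T=T'$, then $m\le2K-2$.*

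*If $T=T'$ and $K\ge2$, then $m\le2K-3$, provided that these zeros lie in a disc $|z-1|_p\le\rho$ with $\rho<\delta$, or that they are the same for $F_0$ and $F_2$.*

*Proof.* Divide $B$ by an entry of largest absolute value $|\cdot|_p$. Then $B$ has entries in $\mathcal O$, and $\tilde B$ is a nonzero matrix satisfying (A.4) over $\Bbbk$. Put $\Phi=\sum\tilde B_{ab}x^ay^{-b}$ and $\varepsilon=q-1$. Since $p$ is odd,
$$\mu_{ab}\equiv1+\varepsilon(\kappa a-\kappa'b)\pmod{\varepsilon^2\mathcal O},\qquad\kappa=\frac{1-\mathbf i}2,\quad\kappa'=\frac{1+\mathbf i}2.$$
Here $\kappa+\kappa'=1$, and $\kappa-\kappa'=-\mathbf i$ is a unit. So $G=(F_2-F_0)/\varepsilon$ has coefficients in $\mathcal O$, and over $\Bbbk$
$$\tilde F_0(z)=\Phi(z,z),\qquad\tilde G(z)=((\kappa\theta_x+\kappa'\theta_y)\Phi)(z,z).$$
Lemma A.1 gives $\operatorname{ord}\tilde F_0\ge m$. It also bounds the coefficient of $w^j$ in $G$ by $\delta^2/\delta<1$ for $j\le m-2$. Thus $\operatorname{ord}\tilde G\ge m-1$, and Lemma A.2 yields $\operatorname{ord}\Phi\ge m$.

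On the other hand, $\Psi=(1-x)^e(1-y^{-1})^e\Phi$ has coefficient matrix $L\tilde BL^T$ and order $\operatorname{ord}\Phi+2e$. Lemma A.3 with $M=K+e$ and $W=T\cup T'$ gives
$$m\le\operatorname{ord}\Phi\le K+|T\cup T'|-2-e.$$
This proves the first two bounds.

For the last bound, suppose that $T=T'$ and $m=2K-2$. Then equality holds above. By Lemma A.3, the lowest part of $\Phi$ is $cX^{K-1}Y^{K-1}$ with $c\ne0$. By (A.2), the coefficient of $w^{m-1}$ in $\tilde G$ is $c(K-1)$, which is nonzero because $1\le K-1<p$.

If the zeros lie in a disc of radius $\rho<\delta$, Lemma A.1 bounds the corresponding coefficient of $G$ by $\rho/\delta<1$. If the zeros are common to $F_0$ and $F_2$, Lemma A.1 applies to $G$ itself and bounds it by $\delta<1$. Either case is a contradiction. □

*Proof of Theorem 2.2.* Choose $T,T'$ for model spaces containing $u,v$, with $T=T'$ in case (iii). Then $B=uu^*-vv^*$ satisfies (A.4). Condition (2.1) says that $F_j(\zeta^k)=0$ for $k\in\Omega_j$ and $j=0,2$. These zeros are distinct and satisfy $|\zeta^k-1|_p\le\delta_0$. By (A.1) and Proposition A.4, each of the stated conditions on $m$ forces $B=0$. This means $u\sim v$. □

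*Proof of Theorem 2.3.* Let $B$ be any real symmetric matrix satisfying (A.4), with $F_j(\zeta^k)=0$ for $k\in\Omega_j$. Since $\mu_{ba}=q^{b-a}\mu_{ab}$, we have
$$F_0(z)=F_0(z^{-1}),\qquad F_2(z)=F_2(q^{-1}z^{-1}).$$
So $F_0$ vanishes at $\zeta^{\pm k}$ for $k\in\Omega_0$, and the zero is at least double if $k=0$. Likewise, $F_2$ vanishes at $\zeta^k$ and $q^{-1}\zeta^{-k}$ for $k\in\Omega_2$. These $2|\Omega_2|$ points are distinct because $q^p\ne1$.

Each polynomial therefore has at least $m$ zeros in $|z-1|_p\le\delta$, and Proposition A.4 gives $B=0$. Apply this to $B=uu^T-vv^T$. □

*Proof of Theorem 4.1.* Here $q=e^{\pi\mathbf i/p}=-\omega$, where $\omega$ is a primitive $p$th root of unity. We use any extension $|\cdot|_p$, so that $|\omega-1|_p=\delta_0$.

At each $k\in\Omega$, the four patterns determine the pair $(P_u(\zeta^k),P_u(q\zeta^k))$ up to a common phase. Put $B=uv^T-vu^T$ and $H_\pm(z)=\sum B_{ab}q^{\pm b}z^{a+b}$. Then
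$$H_+(z)=P_u(z)P_v(qz)-P_v(z)P_u(qz)$$
vanishes at $\zeta^k$ for $k\in\Omega$. Since $B$ is real, $H_-$ vanishes at $\zeta^{-k}$.

Suppose that $B\ne0$. Normalize it as in Proposition A.4, and put $\Phi=\sum(-1)^b\tilde B_{ab}x^ay^b$. Then $H_+$ reduces to $\Phi(z,z)$, and $(H_+-H_-)/(\omega-1)$ reduces to $2(\theta_y\Phi)(z,z)$. By Lemma A.1 with $\rho=\delta_0$, these reductions have order at least $|\Omega|$ and $|\Omega|-1$, respectively. Lemma A.2 with $\kappa=0$ and $\kappa'=2$ gives $\operatorname{ord}\Phi\ge|\Omega|$.

The polynomial $(1-x)^e(1+y)^e\Phi$ has order $\operatorname{ord}\Phi+e$. Its coefficients $(-1)^b(L\tilde BL^T)_{ab}$ are supported in $(T\times T')\cup(T'\times T)$. Lemma A.3 now gives $\operatorname{ord}\Phi\le3K-2$, a contradiction.

Hence $u$ and $v$ are linearly dependent. Unless both vanish, we may assume that $u\ne0$ and $v=cu$. By Theorem 2.1 applied to $Lu$, the polynomial $P_u$ vanishes at no more than $K<|\Omega|$ of the points $\zeta^k$. The pattern $b_0$ then gives $|c|=1$. □
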